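# How Often Must an Active Classifier Change Its Plan?

Claude

*Autonomous unpublished manuscript*

## Abstract

An active classifier of Markov decision processes (MDPs) may change its course of action after every observation. We ask how many changes it needs. Call a Markov policy a *plan*. For $M$ classes and any $\beta>0$, we show that $M^{O_\beta(1)}\epsilon^{-1-\beta}$ plans, followed one after another, achieve the optimal classification probability to within $\epsilon$. This holds for every prior, and the bound is independent of the horizon, the cost bound, and the numbers of states and actions. We also give instances that need $\Omega(M/\epsilon)$ plans. For any fixed number of classes, the worst-case number of plans is therefore $\epsilon^{-1+o(1)}$. The upper bound also applies to planning in latent MDPs.

## 1. Introduction

Consider a patient who is under observation for one of a few possible diseases. The ward follows standing orders, which say what test to run given the patient's present condition, the time, and the remaining budget. The doctor watches the whole record and may rewrite the orders. Similarly, a planetary rover runs a reactive controller while its operators study the data and occasionally upload a new one. An examination may involve an enormous number of weak observations. Does the number of rewrites have to grow with it?

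We study this question in the model of Wu et al. (2019) and Ghosh & Topcu (n.d.), where each class of objects is an MDP. The classification algorithm of Ghosh and Topcu returns a policy that may use the entire path at every step. For a single MDP, one Markov policy would be enough (Derman & Strauch, 1966). For several MDPs it is not, and the obvious substitute uses a new Markov policy at every step. Keeping a coarsely rounded belief does not solve the problem either: an automaton with boundedly many states cannot detect a bias of order $H^{-1/2}$ in $H$ coin tosses (Brody & Verbin, 2010).

We prove that, for a fixed number of classes, the worst-case loss from using only $k$ plans is $k^{-1+o(1)}$ (Theorems 7 and 10). The upper bound has two parts, which we first describe informally.

First, how can a plan, which forgets the path, imitate a policy that remembers it? Suppose the agent holds a weak Gaussian side observation about the class, which we call its *reserve*. By letting the reserve select one of several plans, we match many moments of the log-likelihoods at every step. After Gaussian smoothing this is almost equality in distribution, so the reserve survives and can be used again.

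Second, where does the reserve come from? The agent can make one up, at a cost of the order of its standard deviation. Since $k$ plans call for a variance of about $1/k$, this leads only to a loss of about $k^{-1/2}$. We instead make up a reserve of variance about $k^{-2}$ and let it grow. On a few randomly chosen occasions, the agent deposits evidence in the reserve instead of acting on it. Each deposit costs about $1/k$, and a determinant argument shows that $k^{o(1)}$ deposits suffice.

Previous works study this model under the names hidden-model, multi-model and latent MDP (Chadès et al., 2012; Steimle et al., 2021; Kwon et al., 2021). Kwon et al. (2021) observe that one Markov policy gives a $1/M$-approximation, and that discretizing beliefs gives an error bound growing with the horizon. Kwon et al. (2024) concatenate Markov policies in order to explore a latent MDP. These works do not bound the number of plans needed for near-optimal behavior.

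We borrow several ideas. Smoothing the value function of a restricted policy class is the method of Krylov (1999) for controlled diffusions, developed further by Barles & Jakobsen (2007) and Jakobsen et al. (2019). They smooth in the state variable, which is not possible for our arbitrary state sets. Pomatto et al. (2020) showed that independent noise can reduce a comparison of distributions to a comparison of moments. We also use the $\alpha$-vectors of Smallwood & Sondik (1973) and the determinant potential familiar from linear bandits (Abbasi-Yadkori et al., 2011).

Our result concerns existence and does not give an efficient planner. We also leave open the optimal power of $M$ and whether $\beta$ can be taken to be zero.

## 2. Notation and Problem Definition

Products and exponentials of vectors in $\mathbb R^M$ are taken coordinatewise. We write $|w|$ for the $\ell_1$ norm, $\|z\|$ for the Euclidean norm, and $|\mu|$ for the total mass of a measure.

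An instance consists of:

- $M\ge2$ known MDPs with the same finite state and action sets, initial state and cost function, and with transition functions $T_1,\dots,T_M$.
- A prior $p$ over these MDPs, which we call classes.
- A horizon $H$ and a cost bound $D$. A free *Halt* action is always available.

A *node* $x$ records the time, the state and the cost spent. Only actions that respect $D$ are allowed. The initial node is $x_0$, and nodes at time $H$ are *terminal*. We write $T(x,a,x')$ for the vector of the $M$ transition probabilities, and $T(P)$ for the product of these vectors along a path $P$. The last node of $P$ is $x_P$.

### Classification

Let $\pi(P)$ be the probability that a policy $\pi$ chooses the actions on $P$. From a node $x$ with class weights $w\in\mathbb R^M_{\ge0}$, the value of $\pi$ is

$$\sum_P\pi(P)\,\Phi_{x_P}\big(wT(P)\big),\qquad \Phi_y(w)=\max_{\alpha\in\mathcal A_y}\langle\alpha,w\rangle. \tag{1}$$

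The sum is over paths from $x$ to terminal nodes, and each $\mathcal A_y\subseteq[-1,1]^M$ is nonempty and compact. This covers the following objectives.

- The objective *classify* of Ghosh and Topcu, which is the expected belief in the true class. Here $\Phi(w)=\|w\|^2/|w|=\max_b\sum_i(2b_i-\|b\|^2)w_i$, where $b$ ranges over probability vectors.
- The accuracy of the most likely class. Here $\Phi(w)=\max_iw_i$.
- Terminal rewards in a latent MDP. Here each $\mathcal A_y$ is a singleton. The average of per-step rewards in $[-1,1]$ reduces to this case by ending the episode at a uniformly random step.

### Plans

A *plan* is a randomized policy whose action distribution depends only on the current node. A *$k$-plan policy* chooses a plan and replaces it at most $k-1$ times. When and how it does so may depend on the whole path and on private coins.

Let $V(x,w)$ be the optimal value, and let $U_k(x,w)$ be the supremum over $k$-plan policies. By (1), both are convex, positively homogeneous and 1-Lipschitz in $w$ for the $\ell_1$ norm. Both equal $\Phi_x$ at terminal nodes. We want to bound $V(x_0,p)-U_k(x_0,p)$.

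Suppose a plan is followed from $x$ until a stopping rule ends it. Let $\Pi(P)$ be the probability of the actions and stopping decisions along a stopped path $P$. Then

$$U_{k+1}(x,w)\ge\sum_P\Pi(P)\,U_k\big(x_P,wT(P)\big). \tag{2}$$

## 3. Imitation and the Number of Plans

We first describe a procedure MIMIC, which replaces a stretch of an arbitrary policy by one plan. We then show how the reserve grows and combine the two steps.

Fix an integer $J\ge9$. The letter $C$ denotes quantities bounded by $M^c$, where $c$ depends only on $J$; its value may change from line to line. Fix $0<\delta\le1/C$, with this $C$ large enough for the estimates below, and put $\rho=\delta^{2/(J+1)}\le1/M$.

We assume that all transition probabilities are positive. This loses nothing, because mixing in a vanishing amount of the uniform transition function changes the values of all policies by a uniformly vanishing amount.

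A reserve is described by a positive definite matrix $\Sigma$. Define

$$W_k^\Sigma(x,w)=\mathbb E\,U_k(x,we^G),\qquad G\sim N(0,\Sigma).$$

*Balls* always refer to the norm $\|z\|_\Sigma=\|\Sigma^{-1/2}z\|$. We work with $\operatorname{tr}\Sigma\le1$. Then $\|z\|\le\|z\|_\Sigma$, and $W_k^\Sigma$ is convex, homogeneous and 2-Lipschitz in $w$.

The first lemma splits a Gaussian into components, one for each plan that MIMIC will build. Its proof is in the appendix.

**Lemma 1.** *Let $N=\binom{M+J}{J}$. There are random vectors $Y_1,\dots,Y_N$ in $\mathbb R^M$, a basis $\ell_1,\dots,\ell_N$ of the polynomials of degree at most $J$, and $\theta\in[1/C,1]$ with the following properties. The laws of the $Y_n$ average to $N(0,I)$, each has density at most 2 with respect to $N(0,I)$, and*

$$\big|\mathbb E\,\ell_l(Y_n+u)-\mathbf 1\{l=n\}\big|\le\frac1{4N}\qquad\text{for }\|u\|\le\theta.$$

Put $\eta=\rho\theta/3$. A *bundle* is a tuple $(\mu,\nu^1,\dots,\nu^N)$ of finitely supported nonnegative measures on $\mathbb R^M$. It is *local* if all its measures are supported in one ball of radius $3\eta$. It is *matched* if every polynomial $f$ of degree at most $J$ satisfies

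$$\sum_n\int\mathbb Ef(z+\rho\Sigma^{1/2}Y_n)\,d\nu^n(z)=\sum_n\int\mathbb Ef(z+\rho\Sigma^{1/2}Y_n)\,d\mu(z). \tag{3}$$

Condition (3) is preserved by sums, differences, scalar multiples and translations. Taking $f=1$ gives $|\mu|=\frac1N\sum_n|\nu^n|$, which we call the *mass* of a matched bundle. If the mass is positive, the *pooled law* is the probability measure $(\mu+\frac1N\sum_n\nu^n)/(2|\mu|)$.

The next lemma says that any way of splitting $\mu$ can be imitated by splitting each $\nu^n$ in fixed proportions, even after a small part of $\nu^n$ is set aside.

**Lemma 2.** *Let $(\mu,\nu^1,\dots,\nu^N)$ be local and matched.*

*(a) For every $n$, $|\mu|/3\le|\nu^n|\le5|\mu|/3$.*

*(b) Let $\mu=\mu_0+\sum_a\mu_a$ be a decomposition into nonnegative measures. Let $0\le\hat\nu^n\le\nu^n$ satisfy $|\nu^n-\hat\nu^n|\le|\mu_0|/6$. Then there are numbers $\sigma_n(a)\ge0$ with $\sum_a\sigma_n(a)\le1$ such that $(\mu_a,\sigma_1(a)\hat\nu^1,\dots,\sigma_N(a)\hat\nu^N)$ is matched for every $a$.*

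*Proof.* Let $c$ be the center of the ball and put $u=\Sigma^{-1/2}(z-c)/\rho$, so that $\|u\|\le\theta$. For a measure $\zeta$ on the ball, let $b_n(\zeta)\in\mathbb R^N$ have entries $\int\mathbb E\ell_l(Y_n+u)\,d\zeta$. Put $b(\zeta)=\sum_nb_n(\zeta)$. Condition (3) says that $\sum_nb_n(\nu^n)=b(\mu)$.

Let $K$ have columns $b_n(\zeta^n)$, where the $\zeta^n$ are any probability measures on the ball. Lemma 1 gives $\|K-I\|_{\infty\to\infty}\le1/4$, and so $\|K^{-1}\|_{\infty\to\infty}\le4/3$. It also gives $\|b(\zeta)-|\zeta|K\mathbf 1\|_\infty\le|\zeta|/2$. Hence

$$\text{every entry of }K^{-1}b(\zeta)\text{ lies in }\big[\,|\zeta|/3,\ 5|\zeta|/3\,\big]. \tag{4}$$

For (a), let $\zeta^n$ be $\nu^n$ normalized, chosen arbitrarily if $\nu^n=0$. Then $K^{-1}b(\mu)=(|\nu^n|)_n$.

For (b), we may assume $\mu\ne0$, and then (a) gives $\hat\nu^n\ne0$. Let $\zeta^n$ be $\hat\nu^n$ normalized, and set

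$$t^a=K^{-1}b(\mu_a),\qquad t^0=K^{-1}\Big(b(\mu_0)-\sum_nb_n(\nu^n-\hat\nu^n)\Big).$$

By (4), $t^a\ge0$, and the entries of $t^0$ are at least $(\frac13-\frac43\cdot\frac54\cdot\frac16)|\mu_0|\ge0$. By matching, $t^0+\sum_at^a=(|\hat\nu^n|)_n$. Take $\sigma_n(a)=t^a_n/|\hat\nu^n|$. □

### MIMIC

The inputs are $\Sigma$, a nonterminal node $x_*$, a policy $\pi$ from $x_*$, and a nonempty set $\mathcal I$ of classes. Let $\bar T$ be the average of the $T_i$ over $i\in\mathcal I$. The *evidence* $z$ of a path $P$ from $x_*$ has entries $z_i=\log(T_i(P)/\bar T(P))$ for $i\in\mathcal I$, and $z_i=0$ otherwise.

We build $N+1$ stopped runs, all with transition function $\bar T$. One follows $\pi$, and the others are numbered $1,\dots,N$. An event such as "takes action $a$ at node $x$" defines a bundle: $\mu$ is the distribution of the evidence of $\pi$'s run restricted to that event, and $\nu^n$ is the same for run $n$.

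We process nodes in order of time, skipping those that no run reaches. We maintain the invariant that the bundle taking any action at any node is matched and supported in a ball of radius $\eta$. At a node $x$:

1. Each transition into $x$ brings a scaled translate of an earlier bundle. At $x_*$ there is one bundle, consisting of unit masses at $0$. Let $m$ be the mass and $\Lambda$ the pooled law of the sum of the incoming bundles.
2. Look for a ball of radius $\eta/4$, with a center $c$ satisfying $\|c\|\le1$, that has $\Lambda$-measure at least $3/4$. Call it the *core*. If there is none, or if $x$ is terminal, stop all runs.
3. Otherwise let $B$ be the ball of radius $\eta$ about $c$, and put $\kappa=1-\Lambda(B)$. If $24N\kappa\ge1$, stop all runs. If not, stop every run whose evidence is outside $B$. Inside $B$, stop $\pi$'s run with probability $24N\kappa$ and let it follow $\pi$ otherwise.
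4. Add up the incoming bundles whose balls meet $B$, and apply Lemma 2(b) to the sum. Here $\mu_a$ is the part of $\pi$'s run that continues with action $a$, and $\hat\nu^n$ is the restriction of $\nu^n$ to $B$. Inside $B$, run $n$ takes action $a$ with probability $\sigma_n(a)$ and stops with the remaining probability.

The hypotheses of Lemma 2 hold in Step 4. The sum is supported within distance $3\eta$ of $c$. The run of $\pi$ has mass at least $m/2$ in the core, so $|\mu_0|\ge12N\kappa m$. Each other run has mass at most $2N\kappa m$ outside $B$. The invariant is therefore maintained.

Given that run $n$ does not stop, its action distribution depends only on $x$. Thus run $n$ is a plan with a stopping rule.

Let $(\mu_x,\nu_x^1,\dots,\nu_x^N)$ be the bundle that stops at $x$, with mass $q_x$ and pooled law $\lambda_x$. We ignore nodes with $q_x=0$. Using the convex function $\phi(L)=\sum_i(\sqrt{L_i}-1)^2$, define

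$$\bar L_x=\int e^z\,d\lambda_x,\qquad\phi_x=\int\phi(e^z)\,d\lambda_x.$$

For distributions on successor nodes, write $d(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|^2$. Let $h$ be the expected sum, over the steps of $\pi$'s stopped run, of $\sum_{i\in\mathcal I}d(T_i,\bar T)$ at the node and action of the step.

**Lemma 3.** *The output of MIMIC has the following properties.*

*(a) The bundle that stops at $x$ is a sum of local matched bundles.*

*(b) Every run takes at least one step, and takes an action only when $\|z\|\le2$.*

*(c) If $x$ is nonterminal and $\|c'\|\le1$, then $\lambda_x\{\|z-c'\|_\Sigma>\eta/4\}\ge1/(104N)$.*

*(d) $\sum_x\int e^zd\mu_x=\sum_xq_x\bar L_x=\mathbf 1$, and $\sum_xq_x\phi_x\le Ch$.*

*Proof.* The stopped bundle consists of whole incoming bundles and of the remainder from Step 4. This gives (a). At $x_*$ we have $\kappa=0$, and continuing runs always have evidence in $B$. This gives (b).

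If there is no core, (c) is immediate. Otherwise $q_x\le2\kappa m+24N\kappa m\le26N\kappa m$. The measure $q_x\lambda_x$ has mass $\kappa m$ outside $B$. It has mass at least $\kappa m/4$ in the core, since $\pi$'s run stops there with probability at least $\kappa$. A ball of radius $\eta/4$ cannot meet both sets, which proves (c).

In each run, $L=e^z$ is a martingale starting at $\mathbf 1$. This gives the identities in (d). It also gives $\mathbb E\phi(L)=\sum_i(2-2\mathbb E\sqrt{L_i})$ at the stopping time. For $i\in\mathcal I$, one step lowers $\sqrt{L_i}$ by $\sqrt{L_i}\,d(T_i,\bar T)/2$ in conditional expectation, and $\sqrt{L_i}\le e$ by (b). By Lemma 2(a), run $n$ takes each action at each node with at most $5/3$ times the probability that $\pi$'s run does. Summing over steps proves (d). □

Let $Y'$ be an independent standard Gaussian vector and put $G_n=\Sigma^{1/2}(\rho Y_n+\sqrt{1-\rho^2}\,Y')$. For uniformly random $n$, the vector $G_n$ has law $N(0,\Sigma)$. The next lemma is a Taylor estimate, proved in the appendix.

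**Lemma 4.** *For every local matched bundle and all $k,x,w$,*

$$\Big|\frac1N\sum_n\int\mathbb E\,U_k(x,we^{z+G_n})\,d\nu^n-\int W_k^\Sigma(x,we^z)\,d\mu\Big|\le C\delta^2\int|we^z|\,d\mu.$$

We can now spend one plan in either of two ways.

**Lemma 5.** *If $w$ is supported on $\mathcal I$, then*

$$W_{k+1}^\Sigma(x_*,w)\ge\sum_x\int W_k^\Sigma(x,we^z)\,d\mu_x-C\delta^2|w|, \tag{5}$$

$$W_{k+1}^\Sigma(x_*,w)\ge\sum_xq_x\int W_k^\Sigma(x,we^z)\,d\lambda_x-C\delta^2|w|. \tag{6}$$

*Proof.* For $w'$ supported on $\mathcal I$ we have $w'T(P)=\bar T(P)\,w'e^z$. So (2) and homogeneity give, for each $n$,

$$U_{k+1}(x_*,w')\ge\sum_x\int U_k(x,w'e^z)\,d\nu_x^n.$$

Put $w'=we^{G_n}$, take expectations and average over $n$. Lemmas 3(a), 4 and 3(d) then give (5).

Putting $w'=we^G$ instead gives $W_{k+1}^\Sigma(x_*,w)\ge\frac1N\sum_{n,x}\int W_k^\Sigma(x,we^z)\,d\nu_x^n$. The average of this inequality and (5) is (6). □

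Inequality (5) imitates $\pi$ and keeps the reserve. Inequality (6) lets us enlarge the reserve, because $\lambda_x$ is spread out. Call a nonterminal node *good* if $\phi_x\le\delta$, and *bad* otherwise. Put

$$\tau=\frac{\eta}{1600NM\log(1/\delta)}.$$

**Lemma 6.** *If $x$ is good, there is a vector $v$ with $\|v\|_\Sigma=\tau$ and $\|v\|^2\le\delta$ such that*

$$\int W_k^\Sigma(x,we^z)\,d\lambda_x\ge W_k^{\Sigma+vv^\top}(x,w\bar L_x)-C\delta|w|.$$

*Proof.* Let $z\sim\lambda_x$ and $\tilde z=z\mathbf 1\{\|z\|\le1\}$. We have $\phi(e^z)\ge\min(\|z\|^2,1)/10$ and $|e^{z_i}-1-\tilde z_i|\le C\phi(e^z)$. Therefore

$$\Pr(\tilde z\ne z)\le10\delta,\qquad\mathbb E\|\tilde z\|^2\le10\delta,\qquad\mathbb E|e^{z_i}-1-\tilde z_i|\le C\delta. \tag{7}$$

Lemma 3(c) with $c'=\mathbb E\tilde z$ now gives $\mathbb E\|\tilde z-\mathbb E\tilde z\|_\Sigma\ge\eta/(800N)$. So some coordinate $X$ of $\Sigma^{-1/2}\tilde z$ has $\mathbb E|X-\mathbb EX|\ge\eta/(800NM)$.

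Let $\xi$ be the sign of $X$ minus its median, with ties broken at random so that $\xi$ is a fair sign. Then $\mathbb E[\xi X]\ge\frac12\mathbb E|X-\mathbb EX|$. The vector $u=\mathbb E[\xi\tilde z]$ thus satisfies

$$\|u\|_\Sigma\ge\tau\log(1/\delta),\qquad\|u\|^2\le10\delta.$$

We have $\mathbb E[e^z\mid\xi]=\bar L_x+\xi\,\mathbb E[\xi e^z]$. By (7), $\mathbb E[\xi e^z]$ is within $C\delta$ of $u$ and $\bar L_x$ is within $C\sqrt\delta$ of $\mathbf 1$. Hence $\mathbb E[e^z\mid\xi]$ is within $C\delta$ of $\bar L_x(\mathbf 1+\xi u)$. Writing $F=W_k^\Sigma(x,\cdot)$, Jensen's inequality gives

$$\mathbb EF(we^z)\ge\mathbb EF\big(w\bar L_x(\mathbf 1+\xi u)\big)-C\delta|w|.$$

By convexity, the right side does not increase if $\xi$ is replaced by any mean-zero variable $t$ in $[-1,1]$. Put $a=\tau/\|u\|_\Sigma\le1/\log(1/\delta)$ and $v=au$. Let $t$ be $ag$ clipped to $[-1,1]$, where $g\sim N(0,1)$. Then $\|v\|^2\le\delta$, and

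$$\mathbb E|e^{gv_i}-1-tu_i|\le C\delta+\mathbb E(a|g|-1)_+\le C\delta.$$

We may therefore replace $\mathbf 1+tu$ by $e^{gv}$ at a cost of $C\delta|w|$. Finally, $\mathbb EF(w\bar L_xe^{gv})=W_k^{\Sigma+vv^\top}(x,w\bar L_x)$. □

These are all the tools needed for the upper bound.

**Theorem 7.** *For every $\beta\in(0,1)$ there is a constant $c(\beta)$ such that every instance, every score of the form (1) and every $k\ge1$ satisfy*

$$V(x_0,p)-U_k(x_0,p)\le M^{c(\beta)}\,k^{-1+\beta}.$$

The right side involves only the number of classes and the number of plans. Solving for $k$ and renaming $\beta$ gives the bound in the abstract. We prove the theorem with two more lemmas.

Say that $\delta^2I$ has *level* 0. If $\Sigma$ has level $j$, $\|v\|_\Sigma=\tau$ and $\|v\|^2\le\delta$, say that $\Sigma+vv^\top$ has level $j+1$. A matrix of level $j$ has determinant $\delta^{2M}(1+\tau^2)^j$ and trace at most $(j+1)\delta$. Put

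$$R=\lceil5M\tau^{-2}\log(1/\delta)\rceil\le C\delta^{-4/(J+1)}\log^3(1/\delta). \tag{8}$$

Then $(R+1)\delta\le1$. A matrix of level $R$ would have trace at most 1 and determinant greater than 1. So all levels are below $R$, and all these matrices have trace at most $R\delta$. At terminal nodes, Jensen's inequality gives

$$W_k^\Sigma(x,w)\ge\Phi_x(w\,\mathbb Ee^G)\ge V(x,w)-R\delta|w|. \tag{9}$$

Let $\gamma(k,j)$ be the least $\gamma\ge0$ such that $W_k^\Sigma(x,w)\ge V(x,w)-\gamma|w|$ for all $x$, all $w$ and all $\Sigma$ of level at least $j$. It is at most 3, is nonincreasing in $j$, and is zero for $j\ge R$.

Fix a matrix $\Sigma$ of some level, a node $y$, weights $w$ with $|w|=1$, and a deterministic policy $\pi$ attaining $V(y,w)$. We cut the run of $\pi$ into *segments* by repeatedly calling MIMIC on the continuation of $\pi$ and using the stopping rule it assigns to $\pi$. Before each call we *drop* every class whose weight is less than $\delta$ times the total, setting its weight to zero permanently. The remaining classes form $\mathcal I$.

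A *history* $\omega$ is a path together with the places where its segments ended. Its last node is $x_\omega$. Its weight vector $w_\omega$ lists the joint probabilities of each class and $\omega$, with zeros for dropped classes. Let $\Omega_t$ be the set of histories after $t$ segments, carrying over those that have already terminated. Let $h_\omega$ be the quantity $h$ of the segment starting at $\omega$, or zero if $\omega$ has terminated.

**Lemma 8.** *The total weight dropped is at most $M\delta$, and*

$$\sum_t\sum_{\omega\in\Omega_t}|w_\omega|\,h_\omega\le C\log(1/\delta).$$

*Proof.* The histories at which a given class is dropped are disjoint events. At each, the weight removed is at most $\delta$ times the probability of the history. This proves the first claim.

For $i\in\mathcal I$, convexity and the triangle inequality give

$$\sum_{l\in\mathcal I}d(T_l,\bar T)\le\frac1{|\mathcal I|}\sum_{l,l'\in\mathcal I}d(T_l,T_{l'})\le4\sum_{l\in\mathcal I}d(T_i,T_l).$$

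By Lemma 3(b), passing from $\bar T$ to $T_i$ changes the probability of taking an action within a segment by a factor of at most $e^2$. It therefore suffices to bound, under class $i$, the expected sum of $d(T_i,T_l)$ over the steps at which neither $i$ nor $l$ has been dropped.

Let $P_r$ be the first $r$ steps of the path from $y$, and let $d_r\le2$ be the value of $d(T_i,T_l)$ at the next step. Under class $i$,

$$Z_r=\sqrt{T_l(P_r)/T_i(P_r)}\,\exp\Big(\tfrac12\sum_{r'<r}d_{r'}\Big)$$

is a nonnegative supermartingale with $Z_0=1$. The maximal inequality gives $\mathbb E\log\sup_rZ_r\le1$.

While both classes remain, their weight ratio lies in $[\delta,1/\delta]$ at the start of every segment, including the first. So $T_l(P_r)/T_i(P_r)\ge e^{-4}\delta^2$ whenever an action is taken. Applying this at the last such step bounds the sum by $2\log\sup_rZ_r+2\log(1/\delta)+6$. □

**Lemma 9.** *There is an integer $K_0\le C\delta^{-1}\log(1/\delta)$ such that, for all $k\ge1$ and $j\ge0$,*

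$$\gamma(k+K_0,j)\le\tfrac12\gamma(k,j)+\tfrac12\gamma(k,j+1)+CR\delta.$$

*Proof.* Let $\Sigma$ have level at least $j$, and take $y,w,\pi$ as above. We imitate $t$ segments, try to enlarge the reserve in the next one, and average over $t=0,\dots,K_0-1$.

For each complete path $P$, choose a vector $\alpha(P)$ attaining $\Phi_{x_P}(wT(P))$. Let $\alpha_i(\omega)$ be the conditional expectation of $\alpha_i(P)$ given class $i$ and history $\omega$. Continuing with $\pi$ shows that

$$V(x_\omega,w')\ge\langle\alpha(\omega),w'\rangle\quad\text{for all }w'\ge0, \tag{10}$$

with equality for the empty history and $w'=w$. Under class $i$, the process $\alpha_i$ is a martingale in $[-1,1]$. By Lemma 8 and $t$ applications of (5),

$$W_{k+K_0}^\Sigma(y,w)\ge\sum_{\omega\in\Omega_t}W_{k+1}^\Sigma(x_\omega,w_\omega)-CK_0\delta^2-2M\delta, \tag{11}$$

$$\sum_{\omega\in\Omega_t}\langle\alpha(\omega),w_\omega\rangle\ge V(y,w)-M\delta. \tag{12}$$

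Fix an unterminated $\omega\in\Omega_t$ and consider its next segment under $\bar T$. Let it end at the random history $\omega'$ and node $x$, with $L=e^z$ and $\Delta=\alpha(\omega')-\alpha(\omega)$. We have $\mathbb E[\Delta_iL_i]=0$ for $i\in\mathcal I$, and $\mathbb E\bar L_x=\mathbf 1$. Thus (10) gives

$$\sum_xq_xV(x,w_\omega\bar L_x)\ge\langle\alpha(\omega),w_\omega\rangle+\sum_iw_{\omega,i}\,\mathbb E\big[\Delta_i(\bar L_{x,i}-L_i)\big].$$

Put $r_i=\sqrt{\bar L_{x,i}}-\sqrt{L_i}$. Since $|\Delta_i|\le2$,

$$|\Delta_i(\bar L_{x,i}-L_i)|=|\Delta_i|\,\big|2\sqrt{L_i}\,r_i+r_i^2\big|\le L_i\Delta_i^2+3r_i^2.$$

Also $\mathbb Er_i^2\le2\mathbb E\phi(\bar L_x)+2\mathbb E\phi(L)\le Ch_\omega$. This follows from the convexity of $\phi$, the bound $\mu_x\le2q_x\lambda_x$, and Lemma 3(d). Writing $D_\omega=\sum_iw_{\omega,i}\mathbb E[L_i\Delta_i^2]$, we obtain

$$\sum_xq_xV(x,w_\omega\bar L_x)\ge\langle\alpha(\omega),w_\omega\rangle-D_\omega-C|w_\omega|h_\omega. \tag{13}$$

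Orthogonality of martingale increments shows that the $D_\omega$, over all segments, sum to at most 1.

Next, $\bar L_{x,i}\le2+2\phi_x$, and bad nodes have $\phi_x>\delta$. So Lemma 3(d) gives

$$\sum_{x\text{ bad}}q_x|w_\omega\bar L_x|\le C|w_\omega|h_\omega/\delta. \tag{14}$$

Now apply (6) at $\omega$. At good nodes use Lemma 6 and the definition of $\gamma'=\gamma(k,j+1)$. At bad nodes use Jensen's inequality and the definition of $\gamma=\gamma(k,j)$. At terminal nodes use Jensen's inequality and (9). With (13) and (14), this yields

$$\begin{aligned}W_{k+1}^\Sigma(x_\omega,w_\omega)\ge{}&\langle\alpha(\omega),w_\omega\rangle-(\gamma'+CR\delta)|w_\omega|-D_\omega\\&-C\Big(1+\frac{\gamma-\gamma'}{\delta}\Big)|w_\omega|h_\omega.\end{aligned}$$

By (9) and (10), the same holds for terminated histories with $D_\omega=0$. Substitute into (11), use (12), and average over $t$. Lemma 8 gives

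$$V(y,w)-W_{k+K_0}^\Sigma(y,w)\le\gamma'+CR\delta+CK_0\delta^2+\frac{C\log(1/\delta)}{K_0}\Big(1+\frac{\gamma-\gamma'}\delta\Big).$$

None of the constants depends on $K_0$. Choose the least $K_0$ for which the coefficient of $\gamma-\gamma'$ is at most $1/2$. The other error terms are then at most $CR\delta$, since $R\ge\log(1/\delta)$. □

*Proof of Theorem 7.* Apply Lemma 9 a total of $8R$ times. With $k_0=1+8RK_0$, Hoeffding's inequality gives

$$\gamma(k_0,0)\le3\Pr\big(\mathrm{Bin}(8R,\tfrac12)<R\big)+CR^2\delta\le CR^2\delta.$$

The initial reserve is cheap to remove: the Lipschitz property gives $|W_{k_0}^{\delta^2I}(x_0,p)-U_{k_0}(x_0,p)|\le2\delta$. Using (8) and absorbing logarithms,

$$k_0\le C\delta^{-(J+6)/(J+1)},\qquad V(x_0,p)-U_{k_0}(x_0,p)\le C\delta^{(J-8)/(J+1)}.$$

For $k\ge C$, choose $\delta$ so that the first bound equals $k$. The loss with $k$ plans is then at most $Ck^{-1+14/(J+6)}$. For $k<C$ the same bound holds after enlarging $C$, because the loss is at most 2. Take $J$ with $14/(J+6)\le\beta$. □

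## 4. Lower Bound

The exponent in Theorem 7 cannot be improved beyond $-1$.

**Theorem 10.** *There is an absolute constant $c>0$ with the following property. For all $M\ge2$ and $k\ge1$, and for each of the two classification scores in Section 2, some instance with uniform prior and zero costs satisfies*

$$V(x_0,p)-U_k(x_0,p)\ge c\min(1,M/k).$$

*Proof.* Form $m=\lfloor M/2\rfloor$ disjoint pairs of classes. Put $n=\max(2,\lceil8k/m\rceil)$ and $s=1/(100\sqrt n)$. The episode has $n$ rounds for each pair in turn, and the state always records the round. A round proceeds as follows.

1. The state displays a sign $X$. Its mean is $s$ for the first class of the current pair, $-s$ for the second, and $0$ for all other classes.
2. The sign is erased from the state.
3. The agent chooses an angle $a\in[\pi/6,\pi/3]$. If the class belongs to the current pair, then with probability $1/n$ a test with setting $a$ is run, and its outcome is an absorbing state.

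If no test is ever run, the class is revealed at the end.

Write the weights of the pair as $(u,v)=(r\sin\varphi,r\cos\varphi)$, and suppose that $\varphi\in[\pi/6,\pi/3]$.

For *classify*, the test is inconclusive with probability $1/(2\cos a)$ for the first class and $1/(2\sin a)$ for the second. Otherwise it reveals the class. Its score is

$$u+v-\frac{uv}{r\cos(a-\varphi)}.$$

For the accuracy of the most likely class, the test names one class of the pair. It is correct with probability $\sin a$ for the first class and $\cos a$ for the second. Its score is $r\cos(a-\varphi)$, since this is at least $\max(u,v)$.

In both cases, the setting $a$ loses $\Omega((u+v)(a-\varphi)^2)$ against the setting $\varphi$. Let the action set consist of $\pi/4$ and the finitely many angles $\varphi\in[\pi/6,\pi/3]$ that can arise. Actions affect nothing except the test, so the loss of a policy is the sum of its losses in the individual rounds.

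Let $Q$ be the law of independent fair signs. Consider round $t$ of a pair, and let $X_1,\dots,X_t$ be that pair's signs so far. The weights entering the test are the $Q$-probability of all signs seen in the episode, multiplied by

$$\frac{(1-1/n)^{t-1}}{Mn}\Big(\prod_{l\le t}(1+sX_l),\ \prod_{l\le t}(1-sX_l)\Big).$$

With $Q$-probability at least $3/4$, we have $|\sum_{l<t}X_l|\le2\sqrt n$. In that case both products lie in $[e^{-0.04},e^{0.04}]$. The two values of $X_t$ then give angles in $[\pi/6,\pi/3]$ that differ by at least $s$.

Fix the coins of a $k$-plan policy, using one uniform variable per step to draw actions from the current plan. Call a round *unwatched* if, given the earlier signs, neither value of $X_t$ causes a change of plan between the display and the choice of $a$. A round fails to be unwatched with at most twice the $Q$-probability of a change in that round. So the expected number of rounds that are not unwatched is at most $2k$.

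In an unwatched round, the action is the same for both values of $X_t$. If also $|\sum_{l<t}X_l|\le2\sqrt n$, it misses one of the two angles by at least $s/2$. The total loss is therefore

$$\Omega\Big(\frac{s^2}{Mn}\Big)\Big(\frac34mn-2k\Big)=\Omega(1/n)=\Omega\big(\min(1,M/k)\big).$$

Averaging over the coins completes the proof. □

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

Barles, G. and Jakobsen, E. R. Error bounds for monotone approximation schemes for parabolic Hamilton–Jacobi–Bellman equations. *Mathematics of Computation*, 76:1861–1893, 2007.

Brody, J. and Verbin, E. The coin problem and pseudorandomness for branching programs. In *FOCS*, 2010.

Chadès, I., Carwardine, J., Martin, T. G., Nicol, S., Sabbadin, R., and Buffet, O. MOMDPs: a solution for modelling adaptive management problems. In *AAAI*, 2012.

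Derman, C. and Strauch, R. E. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 37(1):276–278, 1966.

Ghosh, A. and Topcu, U. Active learning and classification of Markov decision processes. Working paper, n.d.

Jakobsen, E. R., Picarelli, A., and Reisinger, C. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. arXiv:1901.01193, 2019.

Krylov, N. V. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electronic Journal of Probability*, 4(2):1–19, 1999.

Kwon, J., Efroni, Y., Caramanis, C., and Mannor, S. RL for latent MDPs: regret guarantees and a lower bound. arXiv:2102.04939, 2021.

Kwon, J., Mannor, S., Caramanis, C., and Efroni, Y. RL in latent MDPs is tractable: online guarantees via off-policy evaluation. arXiv:2406.01389, 2024.

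Pomatto, L., Strack, P., and Tamuz, O. Stochastic dominance under independent noise. *Journal of Political Economy*, 128(5):1877–1900, 2020.

Smallwood, R. D. and Sondik, E. J. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, 21(5):1071–1088, 1973.

Steimle, L. N., Kaufman, D. L., and Denton, B. T. Multi-model Markov decision processes. *IISE Transactions*, 53(10):1124–1139, 2021.

Wu, B., Ahmadi, M., Bharadwaj, S., and Topcu, U. Cost-bounded active classification using partially observable Markov decision processes. In *American Control Conference*, pp. 1216–1223, 2019.

## 5. Appendix

*Proof of Lemma 1.* Let $\mathrm{He}_l$ be the probabilists' Hermite polynomials, and let $g\sim N(0,1)$. Put $\chi_0=1$. For $1\le j\le J$, choose a bounded function $\chi_j$ with

$$\mathbb E[\chi_j(g)\mathrm{He}_l(g)]=\mathbf 1\{j=l\}\qquad(0\le l\le J).$$

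A polynomial of degree at most $J$ times the indicator of $[-1,1]$ will do, since the corresponding Gram matrix is invertible.

Index the components by the $N$ multi-indices $n\in\mathbb Z_{\ge0}^M$ with $|n|\le J$. Put $\chi_n(y)=\prod_i\chi_{n_i}(y_i)$ and $\mathrm{He}_n(y)=\prod_i\mathrm{He}_{n_i}(y_i)$. These two families are biorthogonal under $N(0,I)$, and $|\chi_n|\le C$.

Choose $a\ge1/C$ such that $a\sum_{n\ne0}\sup|\chi_n|\le1$. With respect to $N(0,I)$, give $Y_n$ the density $1+a\chi_n$ for $n\ne0$, and give $Y_0$ the density $1-a\sum_{n\ne0}\chi_n$. These densities lie in $[0,2]$, integrate to 1, and average to 1. Define

$$\ell_0=\frac1N\Big(1-\frac1a\sum_{n\ne0}\mathrm{He}_n\Big),\qquad\ell_n=\ell_0+\frac1a\mathrm{He}_n\quad(n\ne0).$$

Biorthogonality gives $\mathbb E\ell_l(Y_n)=\mathbf 1\{l=n\}$, so the $\ell_n$ form a basis. The map $u\mapsto\mathbb E\ell_l(Y_n+u)$ is a polynomial with at most $N$ coefficients, each bounded by $C$. It is therefore $C$-Lipschitz on the Euclidean unit ball, and we can take $\theta=1/(4NC)$. □

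*Proof of Lemma 4.* Let $c$ be the center of the ball, and define

$$f(u)=\mathbb E\,U_k\Big(x,\ w\exp\big(c+\Sigma^{1/2}(\rho u+\sqrt{1-\rho^2}\,Y')\big)\Big).$$

Write $u_z=\Sigma^{-1/2}(z-c)/\rho$, so that $\|u_z\|\le1$ on the ball. The two quantities in the lemma are

$$\frac1N\sum_n\int\mathbb Ef(u_z+Y_n)\,d\nu^n\qquad\text{and}\qquad\frac1N\sum_n\int\mathbb Ef(u_z+Y_n)\,d\mu.$$

We differentiate $f$ through the Gaussian density. A partial derivative of order $J+1$ multiplies the integrand by $(\rho/\sqrt{1-\rho^2})^{J+1}$ and by a Hermite polynomial in $Y'$ of degree $J+1$. Since $|U_k(x,w')|\le|w'|$ and $\operatorname{tr}\Sigma\le1$, the Cauchy–Schwarz inequality bounds this derivative by $C\rho^{J+1}|we^c|e^{\rho\|u\|}$.

Recall that $\rho^{J+1}=\delta^2$. Thus $f$ differs from its Taylor polynomial of degree $J$ at $0$ by at most

$$C\delta^2|we^c|\,\|u\|^{J+1}e^{\rho\|u\|}.$$

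The Taylor polynomial contributes equally to the two quantities, by (3). At $u=u_z+Y_n$, the expected remainder is at most $C\delta^2|we^c|$, because $\rho\le1/M$ and $Y_n$ has density at most 2 with respect to $N(0,I)$. Both averages have total mass $|\mu|$, and $|we^c|\le e\,|we^z|$ on the ball. This proves the lemma. □
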